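\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\Q{\mathcal{Q}}
\def\Sp{\mathcal{S}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\underline{\textbf{Step #1}}: #2\par}

\begin{document}

\title{Infinite Horizon Multi-Dimensional BSDE with Oblique Reflection: Existence without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
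We study infinite horizon systems of backward stochastic differential equations with oblique reflection, with constant switching costs and non-Markovian generators that are Lipschitz in $(y^1,\dots,y^m,z^i)$. We prove that a lower and an upper solution, which need not be ordered, enclose a solution up to a margin fixed by the costs. No monotonicity, no smallness and no condition on the discount rate is required. For uniformly Lipschitz generators that are linear on each half of the diagonal up to a bounded term, we deduce the exact set of discount rates for which every bounded forcing admits a bounded solution. The proof splices finite horizon solutions along random indices.
\end{abstract}

\section{Introduction}

This paper is about the solvability of infinite horizon reflected backward stochastic differential equations (RBSDEs) with oblique reflection, in situations where no contraction argument applies.

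Let $\I:=\{1,\dots,m\}$, $m\ge2$, and $\I^{-i}:=\I\setminus\{i\}$. The system is, for $i\in\I$ and $t\ge0$,
\begin{equation}\label{rbsde}
\begin{cases}
e^{-rt}Y^i_t=\int_t^{+\infty}e^{-rs}f_i(s,Y_s,Z^i_s)\,ds+K^i_\infty-K^i_t-\int_t^{+\infty}e^{-rs}Z^i_s\,dB_s,\\
\lim_{t\to+\infty}e^{-rt}Y^i_t=0,\\
Y^i_t\ge\max_{j\in\I^{-i}}(Y^j_t-g_{ij}),\\
\int_0^{+\infty}\{Y^i_s-\max_{j\in\I^{-i}}(Y^j_s-g_{ij})\}\,dK^i_s=0.
\end{cases}
\end{equation}
Here $B$ is a Brownian motion, $r$ is the discount rate and $g_{ij}$ is the cost of a switch from mode $i$ to mode $j$. The random generator $f_i$ depends on the whole vector $Y=(Y^1,\dots,Y^m)$ and has a Lipschitz coefficient $u(t)$.

In finite horizon, such systems go back to Hamad\`ene and Jeanblanc \cite{HJ}. They were solved by Hu and Tang \cite{HT} and by Hamad\`ene and Zhang \cite{HZ}. Chassagneux, Elie and Kharroubi \cite{CEK} then allowed an arbitrary Lipschitz dependence on $Y$.

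In infinite horizon, El Asri \cite{E} treated generators that do not depend on $(y,z)$, and Aazizi and Fakhouri \cite{AF} worked under a monotonicity condition. System \eqref{rbsde} is that of El Asri and Ourkiya \cite{EO}, who obtain existence and uniqueness by a contraction. They assume $\int_0^\infty(u+u^2)\,dt<\infty$, and their estimates take $r$ large compared with $u$; see \cite{EFO} for the Markovian case. The existence result closest in form to ours is due to Klimsiak \cite{K}. It allows general filtrations and integrable data. It requires an ordered pair of sub- and supersolutions, and a generator which is independent of $z$, non-increasing in $y^i$ and non-decreasing in the other components.

Without reflection, the multi-dimensional non-Markovian theory also rests on a monotonicity constant that dominates the Lipschitz constant in $z$; see Darling and Pardoux \cite{DP}, and \cite{GRS} for a recent account. More is known in dimension one \cite{BH} and for Markovian systems \cite{HSW}.

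We ask the following question. \emph{If $u$ is neither integrable nor small, for which rates $r$ does \eqref{rbsde} still have a solution?} The obstacles confine $Y$ to a tube around the diagonal $\R\one$, where $\one=(1,\dots,1)$. This suggests that the answer depends on the generator only through its values on the diagonal.

The main contribution of this paper is to confirm this. The costs are assumed constant, positive and subject to the strict triangle inequality.
\begin{itemize}
\item[-] For any real $r$ and any locally bounded $u$, a lower and an upper solution enclose a solution on $[0,+\infty)$, up to a margin fixed by the costs (Theorem \ref{main}). They may be in either order, and they may cross.
\item[-] For bounded $u$, the property that every bounded forcing admits a bounded solution depends on $f$ only through the functions $f_i(t,c\one,z)$, $c\in\R$, modulo bounded functions (Theorem \ref{diag}).
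\item[-] Suppose in addition that $f_i(t,c\one,0)$ equals $s_i^+c$ for $c\ge0$ and $s_i^-c$ for $c\le0$, up to a bounded term. Then this property holds if and only if $r$ lies outside the closed interval with endpoints $\min_is_i^-$ and $\max_is_i^+$ (Theorem \ref{spectrum}).
\end{itemize}
For instance, let $r>0$ and $f_i=\sum_ja_{ij}y^j+b_i(t)$. Then \eqref{rbsde} has a solution with $\E[\sup_t|Y_t|^2]<\infty$ for every bounded progressively measurable $b$ if and only if
\begin{equation}\label{rows}
r\notin\Big[\min_i\sum_ja_{ij},\ \max_i\sum_ja_{ij}\Big].
\end{equation}
Neither the costs nor the eigenvalues of $(a_{ij})$ enter this condition. Our results concern existence only, since uniqueness is false in this generality (Remark \ref{example}).

The difficulty is a lack of compactness. Finite horizon approximations may be uniformly bounded and still have no subsequence converging in probability (Remark \ref{example} again). We show in Proposition \ref{splice} that a priori bounds nevertheless imply existence. This also applies to systems without reflection (Remark \ref{free}).

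The argument combines two classical devices: measurable choices of subsequences, as in Kabanov and Stricker \cite{KS}, and the summable corrections of the abstract Mittag-Leffler theorem \cite{Bo}. The a priori bounds come from mixing terminal values on small events, an idea from the theory of decomposable sets \cite{Fr}. For elliptic equations, non-ordered lower and upper solutions were introduced by Amann, Ambrosetti and Mancini \cite{AAM}, and the pattern of Theorem \ref{spectrum} is that of Ambrosetti and Prodi \cite{AP}; see \cite{FQS} for Bellman equations. Those works rely on compactness that is not available here.

Section 2 fixes the notations and assumptions. Section 3 passes from finite to infinite horizon. Section 4 contains the main result and its consequences.

\section{Notations and Assumptions}

Let $B=(B^1,\dots,B^d)$ be a standard Brownian motion on a complete probability space $(\Omega,\F,\P)$, and let $(\F_t)_{t\ge0}$ be its augmented filtration. We write $|\cdot|$ for the Euclidean norm and $\|y\|:=\max_i|y^i|$ on $\R^m$. Inequalities between vectors and the operations $\vee,\wedge$ are componentwise. For $c\in\R$, $c^\pm:=\max(\pm c,0)$. We use three spaces of continuous adapted $\R^m$-valued processes:
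\begin{itemize}
\item[-] $\Sp^\infty$, the processes bounded by a constant;
\item[-] $\Sp^2$, those with $\E[\sup_{t\ge0}\|Y_t\|^2]<\infty$;
\item[-] $\Sp^2_{loc}$, those with $\E[\sup_{t\le T}\|Y_t\|^2]<\infty$ for every $T$.
\end{itemize}
The rate $r$ is any real number unless otherwise stated. The dependence of $f_i$ on a state process, displayed in \cite{EO}, is absorbed in $\omega$. The following assumptions are in force throughout.
\begin{itemize}
\item[$\mathbf{[H1]}$] Each $f_i:\Omega\times[0,+\infty)\times\R^m\times\R^d\to\R$ is progressively measurable for fixed $(y,z)$, and:\\
$(i)$ $\phi_t:=\max_i|f_i(t,0,0)|$ satisfies $\E\int_0^T\phi_t^2\,dt<\infty$ for every $T$;\\
$(ii)$ for a deterministic, measurable and locally bounded function $u$,
$$|f_i(t,y,z)-f_i(t,y',z')|\le u(t)\big(\|y-y'\|+|z-z'|\big).$$
\item[$\mathbf{[H2]}$] The costs are constants, with $g_{ii}=0$, $g_{ij}>0$ for $i\ne j$, and $g_{ij}+g_{jl}>g_{il}$ for $i\ne j$, $j\ne l$.
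\end{itemize}
Put $F_i(t,y,z):=f_i(t,y,z)-ry^i$, which has Lipschitz coefficient $v:=u+|r|$. Put also
$$\Q:=\{y\in\R^m:\ y^i\ge y^j-g_{ij}\text{ for all }i,j\},\qquad\gamma:=\max_{i,j}(g_{ij}+g_{ji}).$$
The set $\Q$ is closed and contains $0$. It is stable under $\vee$, $\wedge$ and translations by multiples of $\one$. Adding two of its defining inequalities gives
\begin{equation}\label{tube}
\max_i(y^i-y'^i)-\min_i(y^i-y'^i)\le\gamma,\qquad y,y'\in\Q.
\end{equation}
In particular $\|y-y^i\one\|\le\gamma$ for $y\in\Q$ and $i\in\I$.

A \emph{reflected process with driver} $\alpha=(\alpha^i)_{i\in\I}$, on a stochastic interval, is a triple $(Y,Z,K)$ which satisfies on that interval
\begin{equation}\label{refl}
\begin{cases}
dY^i_t=-\alpha^i_t\,dt-e^{rt}dK^i_t+Z^i_t\,dB_t,\qquad Y_t\in\Q,\\
\{Y^i_t-\max_{j\in\I^{-i}}(Y^j_t-g_{ij})\}\,dK^i_t=0.
\end{cases}
\end{equation}
Here $Y$ and $K$ are continuous and adapted, and $K^i$ is non-decreasing and starts from $0$. The processes $\alpha$ and $Z$ are progressively measurable, with $|\alpha|+|Z|^2$ a.s.\ locally integrable. We often denote the triple by $Y$. It is a \emph{solution} if its driver is
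\begin{equation}\label{local}
\alpha^i_t=F_i(t,Y_t,Z^i_t),\qquad i\in\I,
\end{equation}
and a \emph{global solution} if moreover the interval is $[0,+\infty)$. Thus \eqref{refl}--\eqref{local} is \eqref{rbsde} in differential form, without the condition at infinity. Every solution of \eqref{rbsde} is a global solution, and Lemma \ref{energy} gives a converse.

The next definition follows M\"uller's \cite{Mu} for ordinary differential systems.

\begin{definition}\label{def}
Let $(W,V,K)$ be a reflected process on $[0,+\infty)$ with driver $\alpha$ and $W\in\Sp^2_{loc}$. It is an \emph{upper solution} if, $dt\otimes d\P$-a.e.\ and for every $i$,
$$F_i(t,y,V^i_t)\le\alpha^i_t\quad\text{for all }y\in\Q\text{ with }y\le W_t,\ y^i=W^i_t.$$
It is a \emph{lower solution} if, $dt\otimes d\P$-a.e.\ and for every $i$,
$$F_i(t,y,V^i_t)\ge\alpha^i_t\quad\text{for all }y\in\Q\text{ with }y\ge W_t,\ y^i=W^i_t.$$
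\end{definition}

\begin{remark}
If $f_i$ is non-decreasing in $y^j$ for $j\ne i$, these are the usual inequalities between $\alpha^i$ and $F_i(t,W,V^i)$. In general, by \eqref{tube}, it suffices that the usual inequalities hold with a margin $\gamma u(t)$.
\end{remark}

\section{From Finite to Infinite Horizon}

\subsection{A priori estimates}

For continuous semimartingales, $dX\ge dX'$ means that $X-X'$ is non-decreasing. Let $X=\max_jX^j$ be the maximum of finitely many continuous semimartingales, and let $\iota$ be a predictable index with $X_t=X_t^{\iota_t}$. Then
\begin{equation}\label{max}
dX\ge\sum_j1_{\{\iota=j\}}\,dX^j.
\end{equation}
Indeed $X-X^j\ge0$, so by Tanaka's formula $\int1_{\{X=X^j\}}d(X-X^j)$ is half a local time. Integrate $1_{\{\iota=j\}}$ against it and sum over $j$.

The choice of index in the next proof is the one used in comparison principles for viscosity solutions of switching systems; see for instance \cite{HM}.

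\begin{lemma}\label{stab}
Let $\sigma\le\tau$ be bounded stopping times and $\lambda$ a constant with $\int_\sigma^\tau(2v+v^2)\,dt\le\lambda$. Let $Y,Y'$ be reflected processes on $[\sigma,\tau]$ with drivers $\alpha,\alpha'$ and $\sup_{[\sigma,\tau]}(\|Y\|+\|Y'\|)\in L^2$. Set $D:=\max_i(Y^i-Y'^i)^+$.
\begin{itemize}
\item[(i)] Let $\psi\ge0$ be progressively measurable with $\int_\sigma^\tau\psi\,dt\in L^2$. Suppose that, for each $i$,
$$\alpha^i-\alpha'^i\le v(D+|Z^i-Z'^i|)+\psi\quad\text{a.e.\ on }\{Y^i-Y'^i=D>0\}.$$
Then $D_\sigma^2\le e^\lambda\,\E[(D_\tau+\int_\sigma^\tau\psi\,dt)^2\,|\,\F_\sigma]$.
\item[(ii)] The hypothesis of (i) holds with $\psi=0$ if $Y$ is a solution and $Y'$ an upper solution, or if $Y$ is a lower solution and $Y'$ a solution.
\item[(iii)] If $Y$ and $Y'$ are both solutions, then $\|Y_\sigma-Y'_\sigma\|^2\le e^\lambda\,\E[\|Y_\tau-Y'_\tau\|^2\,|\,\F_\sigma]$.
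\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\delta^0:=0$ and $\delta^i:=Y^i-Y'^i$, so that $D=\max_{0\le i\le m}\delta^i$. Put $\iota:=0$ when $D=0$. Otherwise, among the indices $i$ with $\delta^i=D$, let $\iota$ be the first one for which $Y^i$ is largest.

When $\iota\ne0$, the component $Y^\iota$ is strictly above its obstacle. Indeed, suppose $Y^\iota=Y^j-g_{\iota j}$ with $j\neq\iota$. Since $Y'^j\le Y'^\iota+g_{\iota j}$, we get $\delta^j\ge\delta^\iota$ and $Y^j>Y^\iota$, contrary to the choice of $\iota$. Hence $1_{\{\iota=i\}}dK^i=0$, and \eqref{max} gives
$$dD\ge-\big(v(D+|H|)+\psi\big)dt+H\,dB,\qquad H:=\sum_{i\in\I}1_{\{\iota=i\}}(Z^i-Z'^i).$$
Let $G_t:=D_t+\int_\sigma^t\psi\,ds$. Since $G\ge D\ge0$, It\^o's formula yields
\begin{align*}
d(G^2)&\ge\big(-2vG^2-2vG|H|+|H|^2\big)dt+2GH\,dB\\
&\ge-(2v+v^2)G^2dt+2GH\,dB.
\end{align*}
So $\exp(\int_\sigma^t(2v+v^2)ds)\,G_t^2$ is a local submartingale on $[\sigma,\tau]$. It is dominated by an integrable random variable, hence it is a submartingale, and (i) follows.

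(ii) In the first case, on $\{\delta^i=D>0\}$ the point $y:=Y-D\one$ lies in $\Q$, with $y\le Y'$ and $y^i=Y'^i$. Therefore
$$F_i(t,Y,Z^i)\le F_i(t,y,Z'^i)+v(D+|Z^i-Z'^i|)\le\alpha'^i+v(D+|Z^i-Z'^i|).$$
In the second case, use $y:=Y'+D\one$.

(iii) The process $\|Y-Y'\|$ is the maximum of the $2m$ processes $\pm\delta^i$. When some $\delta^i$ attains this maximum, choose the index as in (i). Otherwise choose it in the same way with $Y$ and $Y'$ exchanged. Since $|\alpha^i-\alpha'^i|\le v(\|Y-Y'\|+|Z^i-Z'^i|)$, the computation of (i) applies to $G=\|Y-Y'\|$.
\end{proof}

We use one result from the finite horizon theory.

\begin{theorem}[\cite{CEK}]\label{cek}
Under $\mathbf{[H1]}$ and $\mathbf{[H2]}$, let $T<\infty$ and let $\xi$ be an $\F_T$-measurable, square integrable, $\Q$-valued random variable. Then there is a solution on $[0,T]$ with $Y_T=\xi$ and $\E[\sup_{t\le T}\|Y_t\|^2]<\infty$.
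\end{theorem}

The same holds when $T$ is replaced by a stopping time $\tau\le T$. Apply the theorem with $F_i1_{[0,\tau]}$ in place of $F_i$. On $[\tau,T]$ the constant process $\xi$ is then a solution, so $Y_\tau=\xi$ by Lemma \ref{stab}(iii). The same lemma shows that $Y$ is unique, and $Y$ determines $Z$ and $K$.

\begin{lemma}\label{energy}
Let $r>0$, let $u$ be bounded, and assume $\E\int_0^\infty e^{-rt}\phi_t^2\,dt<\infty$. Then every global solution with $Y\in\Sp^2$ satisfies
$$\E\Big[\int_0^{+\infty}e^{-rt}|Z^i_t|^2dt+(K^i_\infty)^2\Big]<\infty,\qquad i\in\I,$$
and solves \eqref{rbsde}.
\end{lemma}

\begin{proof}
Let $\tau$ be a bounded stopping time such that $\int_0^\tau|Z^i|^2dt$ is bounded, and set $J:=\E\int_0^\tau e^{-rt}|Z^i_t|^2dt$. The constants $C$ below do not depend on $\tau$. We have
\begin{equation}\label{Keq}
K^i_\tau=Y^i_0-e^{-r\tau}Y^i_\tau-\int_0^\tau e^{-rt}f_i(t,Y_t,Z^i_t)\,dt+\int_0^\tau e^{-rt}Z^i_t\,dB_t.
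\end{equation}
By the Cauchy--Schwarz inequality, $\E[(K^i_\tau)^2]\le C(1+J)$. It\^o's formula for $e^{-rt}(Y^i_t)^2$ then gives
$$J\le\E\Big[(Y^i_\tau)^2+\int_0^\tau e^{-rt}\big(r(Y^i)^2+2|Y^i||F_i(t,Y,Z^i)|\big)dt+2K^i_\tau\sup_t|Y^i_t|\Big]\le C(1+\sqrt J).$$
Hence $J\le C$. Let $\tau\uparrow\infty$ in these bounds, and then in \eqref{Keq}.
\end{proof}

\subsection{Existence from a priori bounds}

A \emph{grid} is a sequence of bounded stopping times $0=\tau_0<\tau_1<\cdots$ tending to $+\infty$, with $\int_{\tau_n}^{\tau_{n+1}}(2v+v^2)\,dt\le1$. Given a grid, let $\mathcal L_n$ be the set of square integrable, $\F_{\tau_n}$-measurable, $\Q$-valued random variables. For a random vector or scalar $\xi$, put
$$[\xi]_n:=\E\big[\|\xi\|^2\,\big|\,\F_{\tau_n}\big]^{1/2}.$$
For $\xi\in\mathcal L_{n+1}$, let $\Phi_n\xi\in\mathcal L_n$ be the value at $\tau_n$ of the solution on $[0,\tau_{n+1}]$ with terminal value $\xi$. By Lemma \ref{stab}(iii),
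\begin{equation}\label{lip}
\|\Phi_n\xi-\Phi_n\xi'\|\le2\,[\xi-\xi']_n\qquad\text{a.s.}
\end{equation}
In particular $\Phi_n$ is \emph{local}: if $\xi=\xi'$ on an event of $\F_{\tau_n}$, then $\Phi_n\xi=\Phi_n\xi'$ on that event. A \emph{chain} is a sequence $y_n\in\mathcal L_n$, indexed by an interval of integers, such that $y_n=\Phi_ny_{n+1}$.

\begin{proposition}\label{splice}
Suppose that for each $k\ge1$ there is a chain $(y^k_n)_{0\le n\le k}$, and that $\Lambda_n:=\sup_{k\ge n\vee1}\|y^k_n\|\in L^2$ for each $n$. Let $\eps>0$. Then there exist a global solution $Y$, with $\sup_{t\le\tau_n}\|Y_t\|\in L^2$ for all $n$, and $\F_{\tau_n}$-measurable random integers $\kappa_n>n$, such that
$$\|Y_{\tau_n}-y_n^{\kappa_n}\|\le\eps4^{-n}\qquad\text{a.s., for all }n\ge0.$$
\end{proposition}

\begin{proof}
At each time $\tau_n$ we pass to another chain that is nearly at the same point. We then remove the small jumps created in this way.

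\step{1}{Distance to the cluster points.}
For $k\ge n\vee1$ put $\rho^k_n:=\liminf_{l\to\infty}\|y^k_n-y^l_n\|$. This variable is $\F_{\tau_n}$-measurable and at most $2\Lambda_n$. For almost every $\omega$, it is the distance from $y^k_n(\omega)$ to the set of cluster points of the bounded sequence $(y^l_n(\omega))_l$. By the Bolzano--Weierstrass theorem, $\rho^k_n\to0$ a.s.\ as $k\to\infty$. Conditional dominated convergence gives
\begin{equation}\label{rho}
\lim_{k\to\infty}[\rho^k_{n+1}]_n=0\qquad\text{a.s.}
\end{equation}

\step{2}{Choice of the indices.}
Let $\eta_n:=\eps4^{-n}/8$. Let $\kappa_0$ be the least $k\ge1$ with $[\rho^k_1]_0\le\eta_0$. Given $\kappa_n$, let $\kappa_{n+1}$ be the least $k>n+1$ such that
$$[\rho^k_{n+2}]_{n+1}\le\eta_{n+1}\qquad\text{and}\qquad\|y^k_{n+1}-y^{\kappa_n}_{n+1}\|\le\rho^{\kappa_n}_{n+1}+\eta_n.$$
The first condition holds for all large $k$, by \eqref{rho}. The second holds for infinitely many $k$, by the definition of $\rho$. Thus $\kappa_{n+1}$ is a.s.\ finite, and it is $\F_{\tau_{n+1}}$-measurable.

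Set $x_n:=y_n^{\kappa_n}$. Since $\Lambda_n,\Lambda_{n+1}\in L^2$, we have $x_n\in\mathcal L_n$ and $y^{\kappa_n}_{n+1}\in\mathcal L_{n+1}$. Arguing on each event $\{\kappa_n=k\}\in\F_{\tau_n}$, we get $\Phi_ny^{\kappa_n}_{n+1}=x_n$ and $[\rho^{\kappa_n}_{n+1}]_n\le\eta_n$. Hence $[x_{n+1}-y^{\kappa_n}_{n+1}]_n\le2\eta_n$, and \eqref{lip} gives
\begin{equation}\label{jump}
\|\Phi_nx_{n+1}-x_n\|\le\tfrac12\eps4^{-n}\qquad\text{a.s.}
\end{equation}

\step{3}{Removal of the jumps.}
Put $x^n_n:=x_n$ and $x^N_n:=\Phi_n\cdots\Phi_{N-1}x_N$ for $N>n$. By \eqref{lip} and \eqref{jump},
$$\|x^{N+1}_n-x^N_n\|\le2^{N-n}\cdot\tfrac12\eps4^{-N}\qquad\text{a.s.}$$
These bounds sum to $\eps4^{-n}$ over $N\ge n$. So $x^N_n$ converges, uniformly outside a null set, to some $y_n\in\mathcal L_n$ with $\|y_n-x_n\|\le\eps4^{-n}$. By \eqref{lip}, $y_n=\Phi_ny_{n+1}$ for all $n$. By uniqueness, the solutions on $[0,\tau_n]$ with terminal values $y_n$ extend one another. They define the required global solution.
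\end{proof}

\begin{remark}\label{free}
The proof uses only finite horizon well-posedness, estimate \eqref{lip} and the closedness of $\Q$. It therefore applies to a system without reflection, $dY=-F(t,Y,Z)dt+Z\,dB$, where $F$ is uniformly Lipschitz and may depend on the whole matrix $Z$. For such a system, \eqref{lip} in the Euclidean norm is the classical stability estimate on a fine regular grid.

Suppose for instance that $F(\cdot,0,0)$ is bounded and that $2y\cdot F(t,y,z)\le|z|^2$ whenever $|y|\ge R$. Finite horizon solutions with terminal value $0$ satisfy $|Y|\le R$, because $|Y|^2$ is a submartingale as long as $|Y|>R$. Proposition \ref{splice}, with the classical a priori estimate between grid points, gives a bounded solution on $[0,+\infty)$. No monotonicity condition of the type of \cite{DP} is needed.
\end{remark}

\section{The main result}

\begin{theorem}\label{main}
Assume $\mathbf{[H1]}$ and $\mathbf{[H2]}$, and let $r\in\R$. Let $L$ be a lower solution and $U$ an upper solution. Then for every $\eps>0$ there is a global solution $Y$ such that a.s., for all $t\ge0$,
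\begin{equation}\label{between}
L_t\wedge U_t-(\gamma+\eps)\one\le Y_t\le L_t\vee U_t+(\gamma+\eps)\one.
\end{equation}
If $L\le U$, there is a global solution with $L\le Y\le U$.
\end{theorem}

By \eqref{between}, $Y$ belongs to $\Sp^2_{loc}$. It belongs to $\Sp^2$ or to $\Sp^\infty$ whenever $L$ and $U$ both do.

\begin{proof}
We take $\eps\le1$ and prove \eqref{between} with $6\eps$ in place of $\eps$. There are four steps.

\step{1}{The grid.}
Put
$$\Theta_t:=1+2v(t)+v^2(t)+\phi_t+v(t)\big(\|L_t\|+\|U_t\|+2\gamma+4\big).$$
Let $\tau_0:=0$ and
$$\tau_{n+1}:=\inf\Big\{t\ge\tau_n:\ \|L_t-L_{\tau_n}\|+\|U_t-U_{\tau_n}\|+\int_{\tau_n}^t\Theta_s\,ds\ge\eps\Big\}.$$
By continuity of the paths, $\tau_n<\tau_{n+1}\le\tau_n+1$ and $\tau_n\to\infty$. So $(\tau_n)$ is a grid. In this proof we write $L_n,U_n$ for $L_{\tau_n},U_{\tau_n}$, and we set
$$\Sigma_n:=\{y\in\Q:\ L_n\wedge U_n-(\gamma+\eps)\one\le y\le L_n\vee U_n+(\gamma+\eps)\one\}.$$
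By Lemma \ref{stab}(i) and (ii), for $\xi\in\mathcal L_{n+1}$,
\begin{equation}\label{comp}
\xi\ge L_{n+1}\ \Longrightarrow\ \Phi_n\xi\ge L_n,\qquad\xi\le U_{n+1}\ \Longrightarrow\ \Phi_n\xi\le U_n.
\end{equation}

\step{2}{Chains of arbitrary length in the sets $\Sigma_n$.}
Fix $k\ge1$. We prove the following by backward induction on $n\le k$: there are two chains $(y^+_j)_{n\le j\le k}$ and $(y^-_j)_{n\le j\le k}$ such that
$$y_j^\pm\in\Sigma_j\quad(n\le j\le k),\qquad y^+_n\ge L_n,\qquad y^-_n\le U_n.$$
For $n=k$, take $y^+_k=L_k$ and $y^-_k=U_k$. Suppose now that such chains are given from the index $n+1$. We move from one to the other by small modifications.

For $N\ge1$, let $\Upsilon_N$ be the standard normal distribution function evaluated at $\sqrt N(B^1_{\tau_n+1/N}-B^1_{\tau_n})$. It is uniform on $(0,1)$ and independent of $\F_{\tau_n}$. Define
$$\Gamma_{N,l}:=\{\tau_{n+1}\ge\tau_n+1/N,\ \Upsilon_N\le l/N\}\quad(0\le l\le N),\qquad\Gamma_{N,N+1}:=\Omega.$$
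These events belong to $\F_{\tau_{n+1}}$ and increase with $l$ from $\emptyset$ to $\Omega$. Moreover
$$\P(\Gamma_{N,l+1}\setminus\Gamma_{N,l}\,|\,\F_{\tau_n})\le p_N:=\frac1N+\P\Big(\tau_{n+1}<\tau_n+\frac1N\,\Big|\,\F_{\tau_n}\Big),$$
and $p_N\to0$ a.s.\ because $\tau_{n+1}>\tau_n$. Put
$$w_{N,l}:=\Phi_n\big(y^+_{n+1}1_{\Gamma_{N,l}}+y^-_{n+1}1_{\Omega\setminus\Gamma_{N,l}}\big).$$
By \eqref{comp}, $w_{N,0}\le U_n$ and $w_{N,N+1}\ge L_n$.

The choice of the grid gives $\|y^+_{n+1}-y^-_{n+1}\|\le R_n:=2(\|L_n\|+\|U_n\|+\gamma+2)$, and $R_n$ is $\F_{\tau_n}$-measurable. So \eqref{lip} yields
$$\|w_{N,l+1}-w_{N,l}\|\le2R_n\sqrt{p_N}.$$
Let $\nu$ be the least $N$ with $2R_n\sqrt{p_N}\le\eps$, and let
$$l^+:=\min\{l:\ w_{\nu,l}\ge L_n\},\qquad l^-:=\max\{l:\ w_{\nu,l}\le U_n\},$$
where $l$ ranges over $\{0,\dots,\nu+1\}$. The integers $\nu,l^+,l^-$ are well defined and $\F_{\tau_n}$-measurable.

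If $l^+=0$, then $L_n\le w_{\nu,l^+}\le U_n$. If $l^+>0$, some coordinate of $w_{\nu,l^+-1}-L_n$ is negative. The same coordinate of $w_{\nu,l^+}-L_n$ is then at most $\eps$, and \eqref{tube} gives
$$L_n\le w_{\nu,l^+}\le L_n+(\gamma+\eps)\one.$$
In both cases $w_{\nu,l^+}\in\Sigma_n$. Likewise, either $l^-=\nu+1$ and $L_n\le w_{\nu,l^-}\le U_n$, or else $U_n-(\gamma+\eps)\one\le w_{\nu,l^-}\le U_n$. So $w_{\nu,l^-}\in\Sigma_n$.

The events $\Gamma^\pm:=\bigcup_{N,l}(\{\nu=N,\ l^\pm=l\}\cap\Gamma_{N,l})$ belong to $\F_{\tau_{n+1}}$. Define
$$\tilde y^\pm_n:=w_{\nu,l^\pm},\qquad\tilde y^\pm_j:=y^+_j1_{\Gamma^\pm}+y^-_j1_{\Omega\setminus\Gamma^\pm}\quad(n<j\le k).$$
Locality on $\Gamma^\pm$ and on its complement gives $\tilde y^\pm_j=\Phi_j\tilde y^\pm_{j+1}$ for $n<j<k$. Locality on the events $\{\nu=N,\ l^\pm=l\}$ gives the same relation for $j=n$. Thus $\tilde y^+$ and $\tilde y^-$ are chains with the required properties.

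\step{3}{Proof of \eqref{between}.}
Step 2 with $n=0$ gives, for each $k$, a chain $(y^k_n)_{0\le n\le k}$ with $y^k_n\in\Sigma_n$. As $\|L_n\|+\|U_n\|\in L^2$, Proposition \ref{splice} applies. It provides a global solution $Y$ such that $Y_{\tau_n}$ is within distance $\eps$ of $\Sigma_n$ for every $n$.

It remains to bound $Y$ on $[\tau_n,\tau_{n+1}]$. The point $w:=L_n\vee U_n+(\gamma+3\eps)\one$ belongs to $\Q$, and
$$Y_{\tau_{n+1}}\le L_{n+1}\vee U_{n+1}+(\gamma+2\eps)\one\le w.$$
On this interval the constant process $w$ is a reflected process with driver $0$, and $\|w\|\le\|L_t\|+\|U_t\|+\gamma+4$. Let $D:=\max_i(Y^i-w^i)^+$. On $\{D>0\}$ we have $\|Y-w\|\le D+\gamma$ by \eqref{tube}, so
$$F_i(t,Y,Z^i)\le\phi+v(\|w\|+\gamma+D+|Z^i|)\le\Theta+v(D+|Z^i|).$$
Apply Lemma \ref{stab}(i) with $\psi=\Theta$, $\lambda=1$, $\tau=\tau_{n+1}$ and $\sigma=(t\vee\tau_n)\wedge\tau_{n+1}$. It gives $D_\sigma\le2\eps$ a.s. By continuity, a.s.\ for all $t\in[\tau_n,\tau_{n+1}]$,
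$$Y_t\le w+2\eps\one\le L_t\vee U_t+(\gamma+6\eps)\one.$$
The lower bound follows in the same way, with $w=L_n\wedge U_n-(\gamma+3\eps)\one$ and $D=\max_i(w^i-Y^i)^+$.

\step{4}{The ordered case.}
Let $L\le U$. By \eqref{comp}, the chain ending with $y^k_k=L_k$ satisfies $L_n\le y^k_n\le U_n$. Apply Proposition \ref{splice} to these chains. The resulting solution satisfies $Y_{\tau_n}\le U_n+\eps4^{-n}\one$. Lemma \ref{stab}(i) and (ii), with $\lambda=n$, give
$$Y_{t\wedge\tau_n}\le U_{t\wedge\tau_n}+e^{n/2}4^{-n}\eps\one.$$
Letting $n\to\infty$ we obtain $Y\le U$. Similarly $Y\ge L$.
\end{proof}

We first apply the theorem to two explicit pairs. The first one is in reversed order.

\begin{corollary}\label{always}
Under $\mathbf{[H1]}$ and $\mathbf{[H2]}$, there is a global solution in $\Sp^2_{loc}$ for every $r\in\R$. If $u$ and $\phi$ are bounded and $r>0$, it can be chosen so that $e^{-rt}Y_t\to0$ a.s.
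\end{corollary}

\begin{proof}
For a constant $\theta\ge0$, let $X\ge0$ solve the linear equation
$$dX=\big(\phi+v\gamma+v(1+\theta)X\big)dt+\theta X\,dB^1,\qquad X_0=0.$$
If $y\in\Q$, $|y^i|=X_t$ and $|z|=\theta X_t$, then $|F_i(t,y,z)|$ is at most the drift of $X$. Hence $L:=X\one$ is a lower solution and $U:=-X\one$ is an upper solution, both with $K=0$. Theorem \ref{main} gives the first assertion.

For the second, we may take $v$ constant. Choose $\theta$ with $\theta^2/2\ge v(1+\theta)$. Variation of constants gives $X_t\le Ct\exp(2\theta\sup_{s\le t}|B^1_s|)$, so $e^{-rt}X_t\to0$ a.s.
\end{proof}

For such data, the almost sure limit in \eqref{rbsde} is therefore never an obstruction by itself. What matters is existence in $\Sp^2$, the class used in \cite{EO}. For this it is enough to check a sign at two points of the diagonal.

\begin{corollary}\label{levels}
Assume $\mathbf{[H1]}$ and $\mathbf{[H2]}$. Suppose there are real numbers $c_1,c_2$, in either order, and a mode $p$ such that $dt\otimes d\P$-a.e.
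$$f_p(t,c_1\one,0)-rc_1\ge\gamma u(t),\qquad\max_if_i(t,c_2\one,0)-rc_2\le-\gamma u(t).$$
Then there is a global solution whose components all stay in $[c_1\wedge c_2-3\gamma,\ c_1\vee c_2+3\gamma]$.
\end{corollary}

\begin{proof}
By \eqref{tube}, the constant $U:=c_2\one$ with driver $0$ is an upper solution.

Put $L^i:=c_1-g_{ip}$. The triangle inequality gives $L\in\Q$, and each $L^i$ with $i\ne p$ lies on its obstacle. So $L$ is a reflected process with $V=0$, $\alpha^p=0$, $K^p=0$ and, for $i\ne p$,
$$\alpha^i_t:=-\phi_t-v(t)(|c_1|+2\gamma),\qquad dK^i_t:=-e^{-rt}\alpha^i_t\,dt.$$
Let $y\in\Q$ with $y^i=L^i$. If $i=p$, then $F_p(t,y,0)\ge0$ by the hypothesis and \eqref{tube}. If $i\ne p$, then $\|y\|\le|c_1|+2\gamma$, so $F_i(t,y,0)\ge\alpha^i_t$. Thus $L$ is a lower solution. Apply Theorem \ref{main} with $\eps=\gamma$.
\end{proof}

We now answer the question of the introduction. The first statement assumes nothing beyond $\mathbf{[H1]}$ about the dependence of the generators on $(t,\omega)$.

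\begin{theorem}\label{diag}
Assume $\mathbf{[H1]}$ with $u$ bounded, and $\mathbf{[H2]}$. Let $r\in\R$, and let $\mathcal G$ be $\Sp^2$ or $\Sp^\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] For every constant $\beta$, the system with generators $f_i+\beta$ has a global solution in $\mathcal G$.
\item[(b)] The system with generators $\tilde f_i$ has a global solution in $\mathcal G$ whenever the $\tilde f_i$ satisfy $\mathbf{[H1]}$ with a bounded coefficient $\tilde u$, and $\tilde f_i(t,c\one,z)-f_i(t,c\one,z)$ is bounded uniformly in $(i,\omega,t,c,z)$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Assume (a), let $M$ bound the differences in (b), and put $\beta:=M+\gamma(\sup u+\sup\tilde u)$. Let $y,y'\in\Q$ with $y^i=y'^i=c$. Both points are within distance $\gamma$ of $c\one$, so
$$|\tilde f_i(t,y,z)-f_i(t,y',z)|\le\beta.$$
Hence a solution in $\mathcal G$ for the generators $f_i+\beta$ is an upper solution for $(\tilde f_i)$, and one for $f_i-\beta$ is a lower solution. Theorem \ref{main} applies whatever their relative position.
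\end{proof}

The criterion becomes explicit under the following assumption, which restricts only the values on the diagonal at $z=0$.
\begin{itemize}
\item[$\mathbf{[H3]}$] The function $u$ is bounded, and there are constants $s_i^+,s_i^-\in\R$ and $M$ such that a.s.
$$|f_i(t,c\one,0)-s_i^+c^++s_i^-c^-|\le M\qquad\text{for all }i\in\I,\ t\ge0,\ c\in\R.$$
\end{itemize}
We write $s^+:=\max_is_i^+$ and $s^-:=\min_is_i^-$. Adding bounded processes to the $f_i$ preserves $\mathbf{[H3]}$ and does not change $s^\pm$.

\begin{theorem}\label{spectrum}
Assume $\mathbf{[H1]}$, $\mathbf{[H2]}$ and $\mathbf{[H3]}$, and let $r\in\R$.
\begin{itemize}
\item[(i)] If $(r-s^+)(r-s^-)>0$, there is a global solution in $\Sp^\infty$. When $r>0$ it solves \eqref{rbsde}.
\item[(ii)] Suppose that $s^-\le r\le s^+$ and $\beta$ is large enough, or that $s^+\le r\le s^-$ and $-\beta$ is large enough. Then every global solution for the generators $f_i+\beta$ satisfies $\sup_t\|Y_t\|=+\infty$ a.s.
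\item[(iii)] Suppose that $s^-<r<s^+$ and $-\beta$ is large enough, or that $s^+<r<s^-$ and $\beta$ is large enough. Then there are at least two global solutions in $\Sp^\infty$ for the generators $f_i+\beta$.
\end{itemize}
In particular, for $r>0$, RBSDE \eqref{rbsde} with generators $f_i+b_i(t)$ has a solution with $Y\in\Sp^2$ for all bounded progressively measurable $(b_i)$ if and only if $(r-s^+)(r-s^-)>0$.
\end{theorem}

\begin{proof}
Let $\ell:=\sup u$, $M_1:=M+\gamma\ell$ and
$$h_i(c):=(s_i^+-r)c^+-(s_i^--r)c^-,\qquad h(c):=\max_ih_i(c)=(s^+-r)c^+-(s^--r)c^-.$$

\step{1}{Proof of (i) and (iii).}
By $\mathbf{[H3]}$, Corollary \ref{levels} applies to the generators $f_i+\beta$ as soon as
\begin{equation}\label{signs}
h(c_1)+\beta\ge M_1,\qquad h(c_2)+\beta\le-M_1.
\end{equation}
In case (i), $h$ maps $\R$ onto $\R$, so \eqref{signs} can be solved with $\beta=0$. The second assertion of (i) follows from Lemma \ref{energy}.

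In case (iii), $h+\beta$ has a positive and a negative zero, and both tend to infinity with $|\beta|$. When $|\beta|>M_1$, each zero has points $c_1,c_2$ satisfying \eqref{signs} within distance $M_1/\min_\pm|s^\pm-r|$. Corollary \ref{levels} gives a solution near each zero, at a distance bounded independently of $\beta$. These two solutions differ when $|\beta|$ is large.

\step{2}{A scalar inequality in case (ii).}
By $\mathbf{[H3]}$ and \eqref{tube},
\begin{equation}\label{Fh}
|F_i(t,y,z)-h_i(y^i)|\le M_1+\ell|z|,\qquad y\in\Q.
\end{equation}
Let $Y$ be a global solution for the generators $f_i+\beta$. We construct a continuous semimartingale $X$ with $|X|\le2\|Y\|$ and a process $H$ such that
\begin{equation}\label{drift}
dX\ge(1-\ell|H|)\,dt+H\,dB.
\end{equation}

Suppose first that $s^+\le r\le s^-$ and $\beta\le-M_1-1$. Then $h_i\le0$ for all $i$. Take $X:=\max_iY^i$. A maximal component is strictly above its obstacle, because the costs are positive. So \eqref{drift} follows from \eqref{max} and \eqref{Fh}.

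Suppose next that $s^-\le r\le s^+$. Choose $p,q$ with $s_p^+=s^+$ and $s_q^-=s^-$. Then $h_p\ge0$ on $[0,+\infty)$ and $h_q\ge0$ on $(-\infty,0]$. Take $X:=\max(-Y^p,-2Y^q)$, and let $S:=\max_{i,\pm}|s_i^\pm-r|$.
\begin{itemize}
\item[-] Where $X=-Y^p$, we have $Y^p\le2Y^q\le2Y^p+2\gamma$. So $Y^p\ge-2\gamma$ and $h_p(Y^p)\ge-2\gamma S$.
\item[-] Where $X=-2Y^q$, we have $2Y^q\le Y^p\le Y^q+\gamma$. So $Y^q\le\gamma$ and $h_q(Y^q)\ge-\gamma S$.
\end{itemize}
The reflection terms contribute non-negatively to $d(-Y^p)$ and $d(-2Y^q)$. For $\beta\ge M_1+2\gamma S+1$, \eqref{max} and \eqref{Fh} therefore give \eqref{drift}, with $H=-Z^p$ where $X=-Y^p$ and $H=-2Z^q$ elsewhere.

\step{3}{Proof of (ii).}
Let $\theta:=\ell^2+1$, so that $\ell|H|\le\frac12+\frac\theta2|H|^2$. By It\^o's formula and \eqref{drift},
$$d(e^{\theta X})\ge\tfrac\theta2e^{\theta X}dt+\theta e^{\theta X}H\,dB.$$
For $R>|X_0|$, let $T_R$ be the exit time of $X$ from $(-R,R)$. Localizing the stochastic integral and taking expectations, we get $\frac\theta2e^{-\theta R}\,\E[T_R]\le e^{\theta R}$. Thus $T_R<\infty$ a.s.\ for every $R$, and $Y$ is a.s.\ unbounded.

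The last assertion of the theorem follows from (i), applied to $f_i+b_i$, and from (ii).
\end{proof}

\begin{remark}
For $f=Ay+b(t)$, both $s_i^+$ and $s_i^-$ equal the $i$-th row sum of $A$, which gives \eqref{rows}. Without reflection, variation of constants shows that the exceptional rates are instead the real parts of the eigenvalues of $A$. So reflection can both remove and create an obstruction. Take $r=2$. For $A=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, only the reflected system has a bounded solution for every bounded $b$. For $A=\left(\begin{smallmatrix}1&0\\0&3\end{smallmatrix}\right)$, only the non-reflected system does, however large the costs are.
\end{remark}

\begin{remark}\label{example}
In the situation of Theorem \ref{spectrum}(i), both uniqueness and the convergence of finite horizon approximations can fail, for any $r>0$.

Let $m=3$ and $g_{ij}=1$ for $i\ne j$. Let $\pi$ be the orthogonal projection on $\R\one$, and let $Jy:=3^{-1/2}\,\one\times y$, which generates the rotations about the diagonal. Fix $y_*\perp\one$ with $|y_*|=1/8$, and an $\F_1$-measurable variable $\vartheta$ uniform on $(0,1)$. The generator
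$$f(t,y):=r(y-\pi y)+1_{\{t\ge1\}}\,\vartheta J(y-y_*)$$
satisfies $\mathbf{[H3]}$ with $s^+=s^-=0$. For any $\F_1$-measurable $\zeta\perp\one$ with $|\zeta|\le1/8$, put
$$Y_t:=y_*+\E[\zeta\,|\,\F_t]\quad(t\le1),\qquad Y_t:=y_*+e^{-\vartheta(t-1)J}\zeta\quad(t\ge1).$$
This process stays in the interior of $\Q$ and is a bounded solution of \eqref{rbsde} with $K=0$. So there are infinitely many bounded solutions.

The solution $Y^T$ on $[0,T]$, $T\ge1$, with terminal value $0$ corresponds to $\zeta=-e^{\vartheta(T-1)J}y_*$. Hence, for $T\neq T'$,
$$\E|Y^T_1-Y^{T'}_1|^2=2|y_*|^2\Big(1-\frac{\sin(T-T')}{T-T'}\Big).$$
Since the variables $Y^T_1$ are uniformly bounded, they do not converge in probability along any sequence $T\to\infty$.
\end{remark}

\end{document}
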